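# An anti-folk theorem for piecewise-constant congestion taxes in repeated routing games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider repeated routing games in which a planner uses past traffic counts to announce congestion taxes for fixed windows of days. The vehicles belong to long-lived fleets that know the taxing rule and may manipulate it, collude, or threaten one another. Demand is fixed, the value of time is common, and the latencies are convex and known. The planner has only an upper bound on the demand and does not know who owns which vehicle. For divisible traffic and a known common discount factor in $(0,1)$, we construct anonymous policies under which the long-run average expected travel time is socially optimal in *every* Nash equilibrium, on every network. One policy uses bounded link tolls and source–destination fees. The other uses nonnegative link tolls alone, which become unbounded on a vanishing fraction of the days. For bounded charges, unknown discount factors and indivisible vehicles, we bound the loss explicitly. Finally, we show on a four-road network that a continuous finite-memory link-toll rule cannot give such a guarantee for approximate equilibria of patient fleets if it answers constant traffic with constant tolls.

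*Keywords:* Repeated games; Congestion pricing; Fleets; Collusion; Regret

## 1. Introduction

### 1.1. Motivation

In 1976, Robert E. Lucas warned economists against evaluating a policy as though people would never work out the rule behind it (Lucas, 1976). The warning applies to road pricing. Drivers want to know the tolls in advance, and planners want the tolls to follow the traffic. A policy that does both must compute tomorrow's tolls from today's flows, so whoever controls today's flows has some control over tomorrow's tolls.

This matters little for one commuter, but it matters for a haulier or a ride-hailing company. Such a player can distort its routing to lower future tolls. It can also congest the roads of a competitor, and threats of this kind can sustain very inefficient equilibria, as the folk theorem suggests (Fudenberg and Maskin, 1986). We ask whether announced anonymous tolls can eliminate all of these equilibria when the planner only counts vehicles.

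### 1.2. Previous studies

Marginal-cost tolls make a socially optimal flow an equilibrium for infinitesimal drivers (Pigou, 1932; Beckmann et al., 1956). Farokhi and Johansson (2015) proposed holding these tolls constant over announced windows, and studied convergence under multiplicative and replicator updates. They suggested examining richer behaviour, such as that in Camerer et al. (2002), where sophisticated players teach the others strategically. Our study starts from their model.

Other adaptive schemes include the trial-and-error method of Yang et al. (2004), the query algorithms of Bhaskar et al. (2014) and Cui et al. (2024), and the two-timescale mechanism of Maheshwari et al. (2024). In these studies, users follow learning dynamics or play a one-shot equilibrium of the current tolls. They do not try to influence later tolls.

For large players, anonymous tolls that support an optimal flow as a one-shot equilibrium can be computed from full information (Yang and Zhang, 2008; Swamy, 2012). Brueckner and Verhoef (2010) observed that large players can manipulate the toll rule itself, and derived corrected rules in a static model. Rogers et al. (2015) elicit unknown demands through a mediator. In one-shot games with many small players, they obtain an approximate equilibrium that is nearly optimal. To our knowledge, no earlier count-based policy guarantees efficiency in all equilibria of the repeated game.

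We borrow three ideas. Paying an agent according to a benchmark is yardstick competition (Shleifer, 1985). Defeating collusion by giving each agent a guaranteed payoff is the principle of Csóka et al. (2024), whose mechanism uses reports and individual transfers. Our benchmark is the perturbed-leader algorithm of Kalai and Vempala (2005).

### 1.3. Contributions

We assume fixed demand, a common value of time, and smooth convex latencies known to the planner. Efficiency refers to the long-run average of the expected total travel time.

1. For divisible traffic and a known common discount factor, we give two policies under which every Nash equilibrium is efficient, whatever the demand, ownership and window length (Theorem 1). The first uses bounded link tolls and trip fees. The second uses link tolls alone, with unbounded tolls on a vanishing fraction of the days.
2. With bounded charges, we bound the loss caused by unknown discount factors, indivisible vehicles, approximate best responses, and players who learn instead of optimizing (Theorem 2).
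3. We show that a class of link-toll rules that includes the rule of Farokhi and Johansson (2015) admits approximate equilibria among patient fleets with the worst possible cost (Theorem 3).

The planner simulates a reference driver for each source–destination pair and refunds that driver's cost, with interest, to all users of the pair. A fleet that copies the reference driver then pays an amount that nobody can influence, so it cannot be threatened. We deduce that every best response has vanishing regret at the realized prices. The remaining difficulty is that a link toll cannot see where a vehicle is going. We overcome it by showing that the refunds always lie in the linear span of the shortest-path distance vectors of the network. They can therefore be delivered through link tolls in a few special windows.

### 1.4. Organization

Section 2 describes the routing game. Section 3 presents the policies and the efficiency theorems. Section 4 gives the negative result, and Section 5 concludes. Two lemmas are proved in the appendices.

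## 2. Routing game

The network is a finite directed graph with edge set $\mathcal E$ and $K$ source–destination pairs. Let $\mathcal P_k\neq\emptyset$ be the set of simple paths of pair $k$. We identify a path with its incidence vector. For $u\in\mathbb R_{\ge0}^{\mathcal E}$, let
$$d_k(u)=\min_{P\in\mathcal P_k}P\cdot u,\qquad d(u)=(d_k(u))_{k=1}^K,$$
and let $M_k(u)$ be a minimizing path.

There are finitely many players. Each day, player $i$ must route a demand $F_{ik}\ge0$ for each pair $k$. We write $F_i=\sum_kF_{ik}>0$ and $F=\sum_iF_i$. A player may be a single driver, a fleet, or a coalition of fleets.

Vehicles have size $w\ge0$. If $w>0$, the demands are multiples of $w$ and each vehicle takes one path. If $w=0$, traffic is divisible. The edge flow of player $i$ is $x_i$, and $x=\sum_ix_i$ is the vector of *counts*.

**Assumption 1.** Each latency $\ell_e:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is twice continuously differentiable, convex and non-decreasing. All players value a unit of time at one unit of money.

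**Assumption 2.** The planner knows the graph, the pairs, the latencies and a bound $\bar F\ge F$. It observes and publishes the daily counts.

Pairs with zero demand are allowed, so the planner may list all connected pairs of nodes.

The social cost is $C(x)=x\cdot\ell(x)$, where $\ell(x)=(\ell_e(x_e))_e$. Let $C^*=C(x^*)$ be its minimum over all divisible routings of the demand. The marginal-cost toll is $\sigma_e(x_e)=x_e\ell_e'(x_e)$, which is non-decreasing. Fix $\rho>0$ and $\Lambda$ with
$$\rho\ge\sum_e\big(\ell_e(\bar F)+\sigma_e(\bar F)\big),\qquad \Lambda=\sum_e\ell_e'(\bar F).$$
We measure losses with the concave increasing function
$$\omega(g)=g+\bar F\sqrt{2\Lambda g},\qquad g\ge0.$$
If the latencies are polynomials of degree at most $q$ with nonnegative coefficients, all results also hold with $\omega(g)=(q+1)g$.

**Example 1** (*Four roads*). The upper route consists of the edges $(0,1),(1,3)$, and the lower route of the edges $(0,2),(2,3)$. There are five pairs. Each edge carries *local* traffic between its endpoints, and *through* traffic travels from $0$ to $3$. Listing the edges in this order gives $d(u)=(u_1,u_2,u_3,u_4,\min\{u_1+u_2,u_3+u_4\})$. □

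## 3. Repeated routing game

The game is played on days $n=1,2,\dots$, grouped into windows of $D\ge1$ days. Before each window, the planner announces its charges, which are functions of the earlier counts. The players know this rule and move simultaneously each day. They may randomize privately, use correlated signals, and condition on the counts and on any other information about the past.

Player $i$ has a discount factor $\delta_i\in(0,1)$. Her cost is
$$U_i=\mathbb E\sum_{n\ge1}\delta_i^n\,(\text{travel time and charges of her vehicles on day }n).$$

**Definition 1** (*Equilibrium*). Let $\eta\ge0$. A strategy of player $i$ is an *$\eta$-best response* if, for every day $t$, no strategy that agrees with it before day $t$ lowers $U_i$ by more than $\eta F_i\delta_i^t/(1-\delta_i)$. An *$\eta$-equilibrium* is a profile of $\eta$-best responses.

For $\eta=0$, these are the usual best responses and Nash equilibria. We do not require threats to be credible.

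Our policies have *ordinary* windows and, possibly, *settlement* windows. They treat ordinary windows in the same way. In the $j$-th ordinary window, the link tolls are
$$\tau=\sigma(\bar z_{j-1}),\tag{1}$$
where $\bar z_{j-1}$ is the average of the counts over all earlier ordinary days and $\bar z_0=0$. On an ordinary day $n$, the vector of edge prices is $p[n]=\ell(x[n])+\tau[n]$. It satisfies $p[n]\ge0$ and $\|p[n]\|_1\le\rho$.

Let $O(T)$ be the set of ordinary days up to day $T$. Write $L(T)=|O(T)|$ and $S(T)=\sum_{n\in O(T)}p[n]$.

**Definition 2** (*Regret*). The regret of player $i$ is
$$R_i(T)=\sum_{n\in O(T)}x_i[n]\cdot p[n]-\sum_kF_{ik}\,d_k(S(T)).$$
She has *regret rate* $\varepsilon_i\ge0$ if $\limsup_T\mathbb E R_i(T)/(F_iL(T))\le\varepsilon_i$.

Regret treats the prices as given. A forward-looking player has no direct reason to keep it small, because her routing changes current and future prices.

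We now define the reference driver. Let $\xi$ be uniform on $[0,1]^{\mathcal E}$. On an ordinary day $n$, the *reference flow* and the *reference cost* of pair $k$ are
$$\pi_k[n]=\mathbb E_\xi\, M_k\big(S(n-1)+\rho\sqrt{L(n)}\,\xi\big),\qquad \beta_k[n]=\pi_k[n]\cdot p[n]\in[0,\rho].\tag{2}$$
Any player can compute $\pi_k[n]$ before day $n$ from the published counts.

**Lemma 1.** *For every sequence of counts, every $k$ and every $T$,*
$$\sum_{n\in O(T)}\beta_k[n]\le d_k(S(T))+(|\mathcal E|+2)\rho\sqrt{L(T)}.$$

**Proof.** See Appendix A. □

The planner chooses a discount factor $\delta_0\in(0,1]$. Given amounts $a[n]$ attached to a set $O$ of days, and a later window $I$, define
$$\langle a\rangle_{O\to I}=\frac{\sum_{n\in O}\delta_0^n\,a[n]}{\sum_{n\in I}\delta_0^n}.$$
This is the constant daily charge that collects these amounts, with interest, during $I$.

**Algorithm 1.** Link tolls with trip fees.

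1. Make every window ordinary, with link tolls (1).
2. Charge no fee in the first window.
3. In each later window $I$, with preceding window $O$, charge the fee $\langle\rho-\beta_k\rangle_{O\to I}$ per unit of traffic of pair $k$, whatever its path.

The fee is a fixed amount less a refund of the reference cost. It lies in $[0,\rho\delta_0^{-D}]$ and can be collected by entry–exit ticketing.

To dispense with fees, consider the subspace
$$\mathcal D=\operatorname{span}\{d(u):u\ge0\}\subseteq\mathbb R^K,\qquad r=\dim\mathcal D\le K.$$
Since $d$ is positively homogeneous, we can fix toll patterns $u^1,\dots,u^r\ge0$ with $\|u^j\|_1=1$ such that $d(u^1),\dots,d(u^r)$ is a basis of $\mathcal D$. Let $\Gamma$ be such that the coordinates of every $y\in\mathcal D$ in this basis are at most $\Gamma\|y\|_\infty$ in absolute value. The patterns and $\Gamma$ depend only on the graph and the pairs.

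**Lemma 2.** *On every ordinary day $n$, there are unique numbers $\lambda_j[n]\in[-\Gamma\rho,\Gamma\rho]$ such that*
$$\beta_k[n]=\sum_{j=1}^r\lambda_j[n]\,d_k(u^j)\quad\text{for all }k.$$

**Proof.** Let $u=S(n-1)+\rho\sqrt{L(n)}\,\xi$. Distinct paths have distinct incidence vectors, so for almost every $\xi$ each pair has a unique shortest path under $u$. These paths remain shortest under $u+\alpha p[n]$ for all small $\alpha>0$. Hence
$$\big(M_k(u)\cdot p[n]\big)_{k=1}^K=\frac{d(u+\alpha p[n])-d(u)}{\alpha}\in\mathcal D.$$
Taking expectations gives $\beta[n]\in\mathcal D$. The bound follows from $\|\beta[n]\|_\infty\le\rho$. □

The proof uses the fact that (2) averages shortest paths under one perturbation common to all pairs. This is the reason for our choice of reference driver.

**Algorithm 2.** Link tolls alone.

*Require:* the *fixed schedule* $J_m=J\ge1$ or the *growing schedule* $J_m=m$.

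For each epoch $m=1,2,\dots$:

1. Run $J_m$ ordinary windows with link tolls (1). Let $O$ be the set of their days.
2. Run $r$ settlement windows $I_1,\dots,I_r$. During $I_j$, the vector of link tolls is $\langle\Gamma\rho-\lambda_j\rangle_{O\to I_j}\;u^j$.

All these tolls are nonnegative by Lemma 2.

**Example 2** (*Settlement on four roads*). In Example 1, take four patterns that each toll a single edge, and a fifth that puts $1/2$ on both edges leaving node $0$. Through traffic can avoid each of the first four patterns but cannot avoid the fifth. The five distance vectors form a basis of $\mathbb R^5$, and $\Gamma=2$ works. □

The analysis uses the following constants.

| Policy | $H$ | $\Theta$ | $s$ |
|---|---|---|---|
| Algorithm 1 | $2D$ | $\rho$ | $0$ |
| Algorithm 2, fixed schedule | $(J+r)D$ | $2r\Gamma\rho$ | $r/J$ |
| Algorithm 2, growing schedule | not used | $2r\Gamma\rho$ | $0$ |

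Here $H$ bounds the delay in collecting a charge, and $s=\limsup_T(T-L(T))/L(T)$. The mismatch between the discount factors of player $i$ and the planner is
$$\mu_i=\exp\big(H\,|\ln(\delta_i/\delta_0)|\big)-1.$$
We use the growing schedule only when every optimizing player has $\delta_i=\delta_0$, and then we set $\mu_i=0$.

**Remark 1.** Equilibria exist in all these cases. The daily costs are continuous in the play. Their discounted tails vanish uniformly, because the charges are bounded except under the growing schedule. Under that schedule, the settlement tolls of an epoch have present value at most $F_i\Theta\sum_{n\in O}\delta_0^n$. A multistage game with observed actions and such costs has a subgame-perfect equilibrium if its action sets are finite (Fudenberg and Levine, 1983). This covers $w>0$. If the action sets are compact, it has one when a public random signal is available (Harris et al., 1995). This covers $w=0$.

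The next lemma is the main step. It assumes nothing about the other players.

**Lemma 3.** *Under either algorithm, suppose that player $i$ plays an $\eta$-best response. Then, for every $T$ and $L=L(T)$,*
$$\frac{\mathbb E R_i(T)}{F_i}\le(\eta+w\Lambda+\mu_i\Theta)L+(\eta+\rho)(T-L)+(|\mathcal E|+2)\rho\sqrt L+c_i,$$
*where $c_i=(\rho+\eta+w\Lambda+\mu_i\Theta)/(1-\delta_i)$.*

**Proof.** Write $\delta=\delta_i$.

*Step 1: the deferred charges.* For a day $n$ and a later window $I$, put
$$\kappa(n,I)=\frac{\sum_{n'\in I}\delta_0^{n'}(\delta/\delta_0)^{n'-n}}{\sum_{n'\in I}\delta_0^{n'}}.$$
Direct substitution gives
$$\sum_{n'\in I}\delta^{n'}\langle a\rangle_{O\to I}=\sum_{n\in O}\delta^n\kappa(n,I)\,a[n].\tag{3}$$
For the days and windows used by the algorithms, $|\kappa-1|\le\mu_i$, and $\kappa-1$ has the sign of $\delta-\delta_0$.

Define the *unavoidable charge* of pair $k$ as its fee under Algorithm 1, and as its smallest path toll on a settlement day under Algorithm 2. By (3) and Lemma 2, the present value of all unavoidable charges per unit of pair $k$ is
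$$\sum_{n\text{ ordinary}}\delta^n\big(Q_k-\beta_k[n]+\zeta_k[n]\big).\tag{4}$$
Under Algorithm 1, with $I$ the window after day $n$,
$$Q_k=\rho,\qquad \zeta_k[n]=(\kappa(n,I)-1)(\rho-\beta_k[n]).$$
Under Algorithm 2, with $I_j$ the settlement windows in the epoch of day $n$,
$$Q_k=\Gamma\rho\sum_jd_k(u^j),\qquad \zeta_k[n]=\sum_j(\kappa(n,I_j)-1)(\Gamma\rho-\lambda_j[n])\,d_k(u^j).$$
In both cases, $Q_k$ does not depend on the play, and $\zeta_k[n]$ depends only on the counts up to day $n$. Since $0\le d_k(u^j)\le1$, the term $\zeta_k[n]$ lies in $[0,\mu_i\Theta]$ if $\delta\ge\delta_0$, and in $[-\mu_i\Theta,0]$ otherwise.

*Step 2: the player's cost.* On an ordinary day, let
$$g[n]=x_i[n]\cdot p[n]-\sum_kF_{ik}\beta_k[n],\qquad z[n]=\sum_kF_{ik}\zeta_k[n],\qquad v[n]=0.$$
On a settlement day, let $g[n]=z[n]=0$, and let $v[n]\ge0$ be the player's cost that day less her unavoidable charges. By (4),
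$$U_i=\text{constant}+\sum_{n\ge1}\delta^n\,\mathbb E\big(g[n]+z[n]+v[n]\big).\tag{5}$$
All sums converge absolutely. The $n$-th term depends only on the play up to day $n$.

*Step 3: a safe strategy.* On settlement days, the safe strategy uses paths of smallest toll, so $v[n]\le F_i\rho$. On ordinary days, it copies the reference driver. If $w=0$, it routes $\sum_kF_{ik}\pi_k[n]$, so $g[n]=0$.

If $w>0$, each vehicle of pair $k$ draws its own independent copy of $\xi$ and takes the path in (2). Fix one vehicle, and let $x^-$ be the counts without it. Given the past, its path is independent of $x^-$. Its presence raises the latency of its path by at most $w\Lambda$. Since $x^-\le x[n]$, its conditional expected price is at most
$$\pi_k[n]\cdot\mathbb E\big(\ell(x^-)+\tau[n]\big)+w\Lambda\le\mathbb E\beta_k[n]+w\Lambda.$$
Thus the safe strategy gives $\mathbb Eg[n]\le F_iw\Lambda$, whatever the others do.

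*Step 4: from discounted sums to averages.* Compare the player's strategy with the one that agrees with it before day $t$ and is safe from day $t$ on. The terms of (5) with $n<t$ are the same for both. Put
$$\theta[n]=\begin{cases}F_i(\eta+w\Lambda+\mu_i\Theta)&\text{on ordinary days},\\ F_i(\eta+\rho)&\text{on settlement days}.\end{cases}$$
Let $b_n=\mathbb Eg[n]-\theta[n]$, with the expectation taken under her actual strategy. Definition 1 and Steps 1–3 give
$$V_t:=\sum_{n\ge t}\delta^{n-t}b_n\le0\quad\text{for every }t.$$
Since $|g[n]|\le F_i\rho$, we also have $|V_t|\le F_ic_i$. The identity $b_n=V_n-\delta V_{n+1}$ now yields
$$\sum_{n=1}^Tb_n=V_1+(1-\delta)\sum_{n=2}^TV_n-\delta V_{T+1}\le F_ic_i.$$
Finally,
$$R_i(T)=\sum_{n\le T}g[n]+\sum_kF_{ik}\Big(\sum_{n\in O(T)}\beta_k[n]-d_k(S(T))\Big),$$
and Lemma 1 bounds the second sum. □

It remains to show that small regret forces efficiency on individual days. Efficiency of the average flow would not suffice, because the players could make the traffic oscillate. Let $B=\bar F^2\sum_e\max_{[0,\bar F]}\sigma_e'$.

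**Lemma 4.** *Let $T$ be the last day of a window, and let $L=L(T)=WD$. For every sequence of routings, the quantity*
$$G=\frac1L\sum_iR_i(T)+\frac{B(1+\ln W)}{2W}$$
*is nonnegative, and*
$$\frac1L\sum_{n\in O(T)}C(x[n])-C^*\le\omega(G).$$

**Proof.** See Appendix B. □

We can now state the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $w=0$, and let $\delta_0\in(0,1)$. Use Algorithm 1, or Algorithm 2 with the growing schedule. Suppose that each player either has regret rate zero or plays a best response with $\delta_i=\delta_0$. Then*
$$\lim_{T\to\infty}\frac1T\sum_{n=1}^T\mathbb E\,C(x[n])=C^*.$$
*In particular, this holds in every Nash equilibrium among players with discount factor $\delta_0$, for every demand, ownership structure and window length.*

**Proof.** On every day, $C^*\le C(x[n])\le\rho F$. If $T$ ends a window, Lemma 4 and Jensen's inequality give
$$0\le\frac1T\sum_{n=1}^T\mathbb E\,C(x[n])-C^*\le\omega(\mathbb EG)+\rho F\,\frac{T-L}{T}.\tag{6}$$
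An incomplete last window changes the average by $O(D/T)$. For a best responder, Lemma 3 applies with $\eta=w=\mu_i=0$. Since $(T-L)/L\to0$, her regret rate is zero. Hence $\mathbb EG\to0$, and the right-hand side of (6) tends to zero. □

Since $C(x[n])\ge C^*$ on every day, the expected fraction of days on which the cost exceeds $C^*+\epsilon$ tends to zero for every $\epsilon>0$. In a Nash equilibrium under Algorithm 1, the same proof gives $\mathbb EG=O(T^{-1/2})$. The excess in (6) is then $O(T^{-1/4})$ in general, and $O(T^{-1/2})$ for polynomial latencies with nonnegative coefficients.

The growing schedule uses unbounded tolls, and Theorem 1 requires the planner to know the discount factor. Both requirements can be dropped at a quantified loss.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $w\ge0$, and let $\delta_0\in(0,1]$. Use Algorithm 1, or Algorithm 2 with the fixed schedule. Suppose that each player $i$ either has regret rate $\varepsilon_i$ or plays an $\eta$-best response. In the latter case, set*
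$$\varepsilon_i=\eta+w\Lambda+\mu_i\Theta+(\eta+\rho)s.$$
*Then*
$$\limsup_{T\to\infty}\frac1T\sum_{n=1}^T\mathbb E\,C(x[n])\le C^*+\omega\Big(\sum_iF_i\varepsilon_i\Big)+s\rho F.$$
*All charges are bounded. In particular, the toll of any path on a settlement day is at most $2\Gamma\rho J\delta_0^{-H}$.*

**Proof.** By Lemma 3, an $\eta$-best responder has the stated regret rate. Hence $\limsup\mathbb EG\le\sum_iF_i\varepsilon_i$, and the inequality follows from (6). The toll bound follows from $0\le\Gamma\rho-\lambda_j[n]\le2\Gamma\rho$, $|O|=JD$ and $\|u^j\|_1=1$. □

A planner who knows nothing about discounting can take $\delta_0=1$, which gives $\mu_i=\delta_i^{-H}-1$. For any $\epsilon>0$, a large enough $J$ then yields one policy of bounded link tolls that loses at most $\epsilon$ in every $\eta$-equilibrium, provided that $\eta$, $w$ and all $1-\delta_i$ are small enough. These thresholds do not depend on the number of players or on what they own.

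**Remark 2.** Under Algorithm 1, the fees do not affect the comparison between paths, so Definition 2 is the usual external regret. The theorems therefore cover any mixture of strategic fleets and no-regret learners. Under Algorithm 2, a learner is covered if she has small regret on the ordinary days. This requires her not to let the announced settlement tolls distort her choices on those days.

**Remark 3.** If all pairs have the same source, the fees of Algorithm 1 are themselves link tolls, possibly negative ones. Let $\psi$ equal the fee at each destination and zero at all other nodes. Adding $\psi(b)-\psi(a)$ to the toll on each edge $(a,b)$ charges every path exactly its fee. Settlement windows are then unnecessary.

## 4. A four-road example

Algorithm 2 keeps changing its tolls even when the traffic does not change. We now show that the familiar finite-memory rules, which do not do this, can fail completely.

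Call a link-toll rule *stationary* if, for some integer $h$, its tolls on the first $h$ days are fixed and
$$\tau[n]=\mathcal T_{n\bmod D}(x[n-h],\dots,x[n])\quad\text{for }n>h,$$
where $\mathcal T_0,\dots,\mathcal T_{D-1}$ are continuous functions that agree on constant sequences. The tolls may be negative, and the rule may be designed with knowledge of the total demand of each pair. Fixed tolls, continuous flow-dependent tolls, and the piecewise-constant rule of Farokhi and Johansson (2015) are all stationary.

Consider Example 1 with unit demand for each of the five pairs. Let $\ell_e(x)=x^q$ on each edge, for an integer $q\ge1$. If a share $y$ of the through traffic takes the upper route, the social cost is
$$2(1+y)^{q+1}+2(2-y)^{q+1}.$$
It is smallest at $y=1/2$ and largest at $y\in\{0,1\}$.

**Theorem 3.** *For every stationary rule on this network and every $\eta>0$, there are an integer $N$, an ownership structure and $\delta_*<1$ with the following property. If $w\in\{0,1/N\}$ and all $\delta_i\ge\delta_*$, there is an $\eta$-equilibrium in which the social cost on every day is the largest possible, namely*
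$$\frac{2^{q+1}+1}{2\,(3/2)^{q+1}}\;C^*.$$

**Proof.** For $y\in\{0,1\}$, let $a_y$ and $b_y$ be the prices (latency plus toll) of the upper and lower routes when the share has been $y$ on days $n-h,\dots,n$. Suppose instead that the share has been within $1/N$ of $y$ on those days. By continuity, the prices are then within $\gamma_N$ of $a_y$ and $b_y$, where $\gamma_N\to0$. By compactness, all route prices are bounded in absolute value by some $Z$. Choose $N$ and $\delta_*$ so that
$$2\gamma_N+4Z(h+1)(1-\delta_*)\le\eta.\tag{7}$$
Each of $N$ players will own $1/N$ of the through traffic. Any traffic not assigned below belongs to one further player, who has no choice of path.

*Case 1: $a_1\le b_1$.* The $N$ players own nothing else and always take the upper route. After day $h$, each pays $a_1/N$ per day, while a unilateral deviator pays at least $(a_1-\gamma_N)/N$. On each of the first $h$ days, she gains at most $2Z/N$. By (7), this is an $\eta$-equilibrium. The case $b_0\le a_0$ is symmetric.

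*Case 2: $b_1<a_1$ and $a_0<b_0$.* Exchanging the two routes if necessary, assume that $a_0+b_0\le a_1+b_1$. Give each of the $N$ players, in addition, $1/N$ of the local traffic on each upper edge. They send their through traffic along the lower route for as long as the counts show $y=0$. After any other count, they take the upper route forever.

Without deviations, each pays $(a_0+b_0)/N$ per day after day $h$. Suppose that a player first deviates on day $t'$. On every day after $t'+h$, she pays at least
$$\frac{a_1+\min\{a_1,b_1\}-2\gamma_N}{N}=\frac{a_1+b_1-2\gamma_N}{N}\ge\frac{a_0+b_0-2\gamma_N}{N}.$$
On each of the days $t',\dots,t'+h$, she gains at most $4Z/N$. By (7), her total gain is at most $\eta\,\delta_i^{t'}/(N(1-\delta_i))$. Since $F_i\ge1/N$, this is an $\eta$-equilibrium.

In both cases, $y\in\{0,1\}$ on every day. □

For quartic latencies, the ratio exceeds $2.17$, and it grows exponentially with $q$. By Theorem 2, Algorithm 2 with $\delta_0=1$ and a large fixed $J$ brings the worst ratio on the same network arbitrarily close to one as $\eta,w\to0$ and all $\delta_i\to1$.

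## 5. Conclusions

For divisible traffic and a known common discount factor, announced anonymous taxes based on counts can make every equilibrium of a repeated routing game efficient in the long run. Link tolls alone suffice on every network, while stationary link tolls can leave the worst outcome as an approximate equilibrium.

The results rely on fixed, inelastic demand, known latencies and a common value of time. They concern long-run averages and do not assert that the daily flows converge. The settlement tolls can be very large, and we have neither a polynomial bound on $\Gamma$ nor an efficient method for finding the patterns. Algorithm 1 is therefore the more practical policy. Future work could determine the smallest link tolls that achieve a given loss, and whether heterogeneous values of time can be accommodated.

## Appendix A. Proof of Lemma 1

We follow the argument of Kalai and Vempala (2005). Index the ordinary days by $t=1,\dots,L$, with prices $p_t$ and partial sums $S_t$. Put $Y_t=S_t+\rho\sqrt t\,\xi$, so that $Y_0=0$ and $Y_t-Y_{t-1}\ge p_t$. Since $d_k(Y_{t-1})\le M_k(Y_t)\cdot Y_{t-1}$,
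$$d_k(Y_t)-d_k(Y_{t-1})\ge M_k(Y_t)\cdot(Y_t-Y_{t-1})\ge M_k(Y_t)\cdot p_t.$$
Summing gives
$$\sum_{t=1}^LM_k(Y_t)\cdot p_t\le d_k(Y_L)\le d_k(S_L)+|\mathcal E|\rho\sqrt L.$$

The vectors $Y_t$ and $S_{t-1}+\rho\sqrt t\,\xi$ are uniform on two cubes of side $\rho\sqrt t$ that differ by the translation $p_t$. Their total variation distance is at most $\|p_t\|_1/(\rho\sqrt t)\le1/\sqrt t$. Every path has price in $[0,\rho]$. Hence the reference cost on the $t$-th ordinary day is at most $\mathbb E_\xi M_k(Y_t)\cdot p_t+\rho/\sqrt t$.

The result follows from $\sum_{t\le L}t^{-1/2}\le2\sqrt L$. The expectations involve only $\xi$, so the bound holds for every realized price sequence. □

## Appendix B. Proof of Lemma 4

Write $C=\Phi+\Psi$, where
$$\Phi(x)=\sum_e\int_0^{x_e}\ell_e,\qquad \Psi(x)=\sum_e\int_0^{x_e}\sigma_e.$$
Both functions are convex. Let $\operatorname{avg}$ denote the average over $O(T)$. Since $x^*$ routes the total demand, $\sum_{i,k}F_{ik}d_k(S(T))\le x^*\cdot S(T)$. Together with the convexity of $\Phi$, this gives
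$$\frac1L\sum_iR_i(T)\ge\operatorname{avg}\,(x[n]-x^*)\cdot p[n]\ge\operatorname{avg}\Phi(x[n])-\Phi(x^*)+\frac1W\sum_{j=1}^W\tau_j\cdot(z_j-x^*).\tag{B.1}$$
Here $z_j$ is the average flow in the $j$-th ordinary window, and $\tau_j=\nabla\Psi(\bar z_{j-1})$ is its toll vector.

We bound the last sum by the usual calculation for successive averages. Since $\bar z_j=\bar z_{j-1}+(z_j-\bar z_{j-1})/j$, Taylor's theorem gives
$$j\Psi(\bar z_j)\le j\Psi(\bar z_{j-1})+\tau_j\cdot(z_j-\bar z_{j-1})+\frac{B}{2j}.$$
Convexity gives $\Psi(\bar z_{j-1})+\tau_j\cdot(x^*-\bar z_{j-1})\le\Psi(x^*)$. Combining the two,
$$\tau_j\cdot(z_j-x^*)\ge j\Psi(\bar z_j)-(j-1)\Psi(\bar z_{j-1})-\Psi(x^*)-\frac{B}{2j}.$$
Sum over $j$, substitute into (B.1), and write $\bar z=\bar z_W$. We obtain $G\ge G_1+G_2$, where
$$G_1=\operatorname{avg}\Phi(x[n])-\Phi(\bar z),\qquad G_2=C(\bar z)-C^*.$$
We have $G_1\ge0$ by convexity, and $G_2\ge0$ because $\bar z$ is a divisible routing of the demand. Hence $G\ge0$.

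It remains to bound $\operatorname{avg}C(x[n])-C(\bar z)$. Let $\Lambda_e=\ell_e'(\bar F)$. For $a,b\in[0,\bar F]$,
$$(\ell_e(a)-\ell_e(b))^2=2\int_b^a(\ell_e(y)-\ell_e(b))\,\ell_e'(y)\,dy\le2\Lambda_e\int_b^a(\ell_e(y)-\ell_e(b))\,dy.$$
Take $a=x_e[n]$ and $b=\bar z_e$, and average over $n$. The average of the last integral is the contribution $G_{1,e}$ of edge $e$ to $G_1$. Two applications of the Cauchy–Schwarz inequality give
$$\operatorname{avg}C(x[n])-C(\bar z)=\sum_e\operatorname{avg}\,x_e[n]\big(\ell_e(x_e[n])-\ell_e(\bar z_e)\big)\le\bar F\sum_e\sqrt{2\Lambda_eG_{1,e}}\le\bar F\sqrt{2\Lambda G_1}.$$
Adding $G_2$ proves the lemma for the general $\omega$.

For polynomials of degree at most $q$ with nonnegative coefficients, the function $(q+1)\Phi-C$ is convex, as can be checked monomial by monomial. Jensen's inequality then gives $\operatorname{avg}C(x[n])-C(\bar z)\le(q+1)G_1$. This proves the lemma for $\omega(g)=(q+1)g$. □
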